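# Universal Portfolios for Every Increasing Utility in Exchangeable Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in every exchangeable market with a fixed number of stocks, one portfolio strategy, given polynomially more initial capital, is at least as good as any other for every increasing utility of final wealth. Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbf R_+^m$ be the price relatives. Let $S_n=\prod_i\mathbf b_i^t\mathbf x_i$ be the wealth of any nonanticipating strategy, without short sales or trading costs, and let $\hat S_n$ be the wealth of Cover's universal portfolio. On every sequence, the average of $S_n$ over all orderings of the days is at most $\binom{n+m-1}{m-1}\hat S_n$. Hence, in every exchangeable market, this multiple of $\hat S_n$ is at least as good as $S_n$ for every increasing concave utility.

We then remove concavity. For each horizon $n$ there is a randomized strategy whose wealth $\tilde S_n$ satisfies

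$$P(S_n\ge u)\le P(D_n\tilde S_n\ge u),\qquad D_n\sim\Big(\frac12+\dots+\frac1m\Big)\frac{n^m}{(m-1)!},$$

for every $u$, every competing strategy, and every exchangeable market. The binomial factor is the smallest possible, and $D_n$ is asymptotically so, even for i.i.d. markets. For i.i.d. markets with price relatives in a fixed interval $[a,c]$, $0<a<c$, the best factor has order $n^{m/2}$. A factor $e^{o(n)}$ suffices for finite-state hidden Markov markets on a known finite set of positive vectors, even with proportional trading costs. It does not suffice for all stationary ergodic markets.

## 1 Introduction.

An investor who is offered the universal portfolio of Cover (1991) may fairly ask why she should want it. Cover set out to match someone who knows the empirical distribution of the coming market. He represented that person by the best constant rebalanced portfolio, and noted that his case depends on accepting this benchmark.

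There are two reasons to hesitate. Someone who really knows the empirical distribution can count cards, and may beat every constant rebalanced portfolio. And someone who maximizes expected utility will generally trade according to her wealth and the time remaining, and need not care about growth rates at all. We show that in exchangeable markets both objections are worth only a polynomial factor in capital, and we determine the factor.

Let $\mathbf x_i\in\mathbf R_+^m$, $m\ge2$, be the vector of price relatives on day $i$, and let $B$ be the simplex of portfolios. A *strategy* chooses $\mathbf b_i\in B$ as a measurable function of $\mathbf x_1,\dots,\mathbf x_{i-1}$ and a random seed independent of the market. Its wealth is $S_n=\prod_{i=1}^n\mathbf b_i^t\mathbf x_i$. Write $S_n(\mathbf b)$ for the wealth of the constant choice $\mathbf b$. Cover's target and the wealth of his portfolio are

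$$S_n^*=\max_{\mathbf b}S_n(\mathbf b),\qquad \hat S_n=\int_BS_n(\mathbf b)\,d\mathbf b\Big/\int_Bd\mathbf b. \tag{1}$$

For nonnegative random variables $V$ and $W$, define first and second order *stochastic dominance* by

$$\begin{aligned}V\preceq_1W&\quad\text{if }P(V\ge u)\le P(W\ge u)\text{ for all }u>0,\\ V\preceq_2W&\quad\text{if }E\min(V,u)\le E\min(W,u)\text{ for all }u>0.\end{aligned}\tag{2}$$

The first relation says that $EU(V)\le EU(W)$ for every nondecreasing utility $U$ for which the expectations exist. The second says the same for every nondecreasing concave $U$.

The *cost of order $i$* of a class of random markets is the infimum of the $C$ for which a single strategy, with wealth $T_n$, satisfies

$$S_n\preceq_iC\,T_n\quad\text{for every market in the class and every strategy }S_n. \tag{3}$$

The competitor may be tailored to the market law, the utility, and the horizon. The strategy $T_n$ knows only the class and the horizon.

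A market is *exchangeable* if its law is unchanged by permuting the days. This includes every i.i.d. market, every Bayesian mixture of such markets, and every fixed list of days dealt in random order. No moment conditions are imposed, and price relatives may be zero. For fixed $m$ we obtain the following costs.

| Markets | Order 2 | Order 1 |
|---|---|---|
| all exchangeable, or all i.i.d. | exactly $\binom{n+m-1}{m-1}$ | $\sim(\frac12+\dots+\frac1m)\,n^m/(m-1)!$ |
| i.i.d. in $[a,c]^m$, $0<a<c$ | $\Theta(n^{m/2})$ | $\Theta(n^{m/2})$ |

The exact value is attained by Cover's original portfolio. No other mixture of constant rebalanced portfolios attains it for all $n$. For logarithmic utility alone, the cost is known to have order $n^{(m-1)/2}$. Thus in bounded i.i.d. markets, serving all increasing utilities at once raises the exponent by as much as adding one stock.

Growth optimality goes back to Kelly (1956) and Breiman (1961). Merton and Samuelson (1974) showed that an investor with power utility can require exponentially more capital before accepting the log-optimal portfolio, and (3) uses their yardstick. Cover and Ordentlich (1996) proved $S_n^*\le\binom{n+m-1}{m-1}\hat S_n$, and Ordentlich and Cover (1998) found the minimax ratio to $S_n^*$. Such bounds already cover concave power utilities in i.i.d. markets, where a constant portfolio is optimal (Mossin 1968, Samuelson 1969). They do not address the feedback strategies that other utilities require. Universality has been extended to richer markets and comparison classes by Algoet (1992), Cuchiero, Schachermayer and Wong (2019), and Zhang, Wang, Zhao and Jamieson (2026), with logarithmic wealth as the criterion.

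The closest earlier results concern finite alphabets. Cover (1974) matched a binary gambler who knows the counts. Bleuler, Lapidoth and Pfister (2020) gave a strategy for i.i.d. horse races that is universal over power utilities to first order in the exponent. Merhav (2011) gave conditions for universality over exponential moments. Our random schedules are related to the universal randomized guessing of Merhav and Cohen (2018). The present results treat arbitrary stock vectors and all increasing utilities, and give sharp factors.

Sections 4 and 5 prove the first row of the table and Section 6 the second. Section 7 gives examples, and Section 8 treats memory and trading costs.

## 2 Elementary Properties.

We shall build strategies by dividing capital among accounts.

**Proposition 1** (*Pooling*)**:** A convex combination of the wealths of strategies is the wealth of a strategy.

**Proof:** Run each strategy in its own account and hold the sum of their positions. □

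A *schedule* is a word $w\in\{1,\dots,m\}^n$. It puts everything in stock $w_i$ on day $i$, and earns

$$Y(w)=\prod_{i=1}^nx_{iw_i}.$$

Its *type* $k=(k_1,\dots,k_m)$ counts the days assigned to each stock. Let $A_k$ be the set of schedules of type $k$, and put

$$M_k=|A_k|=\frac{n!}{k_1!\cdots k_m!},\qquad N=\binom{n+m-1}{m-1}.$$

There are $N$ types. For a fixed market sequence, let $Y_k$ be the wealth of a schedule drawn uniformly from $A_k$. The following identity appears in Cover and Ordentlich (1996).

**Proposition 2** (*Equal capital for each type*)**:**

$$N\hat S_n=\sum_kEY_k. \tag{4}$$

**Proof:** Expand $S_n(\mathbf b)=\sum_wY(w)\prod_ib_{w_i}$. The average of $\prod_jb_j^{k_j}$ over $B$ is $(m-1)!\prod_jk_j!/(n+m-1)!=1/(NM_k)$. □

Now regard $\mathbf x_1,\dots,\mathbf x_n$ as a deck of numbered cards. Let $\pi$ be a uniform random permutation, and let $S_n^\pi$ be the wealth of a strategy on $\mathbf x_{\pi(1)},\dots,\mathbf x_{\pi(n)}$. The strategy may be designed with full knowledge of the deck.

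**Lemma 1** *For every deck, every strategy, and every convex $f:[0,\infty)\to[0,\infty)$,*

$$Ef(S_n^\pi)\le\sum_kEf(Y_k). \tag{5}$$

**Proof:** Suppose first that the strategy is deterministic and holds one stock each day. Given $\pi$, let $w_i$ be the stock held when card $i$ is dealt. Then $S_n^\pi=Y(w)$.

Sort the cards into $m$ piles according to $w$, keeping each pile in the order dealt. These ordered piles determine $\pi$. Indeed, the strategy's first choice is known, so the first card dealt is the first card of the corresponding pile. That card determines the second choice, which identifies the second card, and so on.

A given $w\in A_k$ therefore arises from at most $\prod_jk_j!$ permutations, and has probability at most $1/M_k$. Multiplying by $f(Y(w))\ge0$ and summing gives (5).

For a general strategy, use independent uniform variables to select on each day $i$ a single stock with distribution $\mathbf b_i$. Given $\pi$ and the original seed, the mean of the resulting wealth is $S_n^\pi$. By Jensen's inequality this replacement does not decrease the left side of (5). Conditioning on the seed and the uniform variables returns us to the first case. □

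The piles are a version of the stack-of-rewards device of bandit theory; see Lattimore and Szepesvári (2020).

## 3 Why One Portfolio Can Serve Every Investor.

The argument can be described informally as follows. An exchangeable market first chooses a deck and then shuffles it. Cover's wealth does not depend on the shuffle. By Lemma 1, a competitor cannot gain more than a factor $N$ from the shuffle on average. Any remaining variation in her wealth is risk, which a concave utility does not reward.

An investor who likes risk may prefer a small chance of a much larger prize. To satisfy her we also buy lottery tickets, each of which is a random schedule. Lemma 1 says that when a competitor has some chance of a large prize, random schedules have comparable expected wealth in the upper tail. We do not know how many tickets are needed to collect it. So we stake about $1/r$ on the $r$th ticket, which provides for every scale at the price of a harmonic sum.

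## 4 Analysis for Risk-Averse Investors.

We first compare Cover's portfolio with the card counter.

**Theorem 1** *For every sequence $\mathbf x_1,\dots,\mathbf x_n\in\mathbf R_+^m$ and every strategy,*

$$ES_n^\pi\le N\hat S_n. \tag{6}$$

*Consequently $S_n\preceq_2N\hat S_n$ in every exchangeable market.*

**Proof:** Take $f(s)=s$ in (5) and use (4). Jensen's inequality then gives $E\min(S_n^\pi,u)\le\min(N\hat S_n,u)$ for each sequence. Now average over the market. By exchangeability, $S_n^\pi$ has the law of $S_n$. □

**Remarks:** Applied to the best constant portfolio, (6) is the Cover–Ordentlich bound. Thus the same factor covers every adaptive use of the empirical distribution. In a horse race, (6) is a familiar bound from the method of types, whose quantum counterpart is due to Christandl, König and Renner (2009). Here the exponent counts stocks, however many different market vectors occur.

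## 5 Main Theorem.

Let $H(M)=1+\frac12+\dots+\frac1M$ and $G_n=\sum_kH(M_k)$. Fix $0<\epsilon\le\frac13$ and define the stakes

$$\alpha_r=\frac1{\epsilon+(r-1)(1-2\epsilon)},\qquad r=1,2,\dots.$$

For each type $k$ and each $r\le M_k$, independently draw a *ticket* $w_{k,r}$ uniformly from $A_k$. By Proposition 1 there is a strategy with wealth

$$\tilde S_n=\frac1{D_n}\Big(\frac N\epsilon\hat S_n+\sum_k\sum_{r=1}^{M_k}\alpha_rY(w_{k,r})\Big), \tag{7}$$

where

$$D_n=\frac N\epsilon+\sum_k\sum_{r=1}^{M_k}\alpha_r\le\frac{2N}\epsilon+\frac{G_n}{1-2\epsilon}. \tag{8}$$

**Theorem 2** *For every sequence $\mathbf x_1,\dots,\mathbf x_n\in\mathbf R_+^m$, every strategy, and every $u>0$,*

$$P(S_n^\pi\ge u)\le P(D_n\tilde S_n\ge u). \tag{9}$$

*Consequently $S_n\preceq_1D_n\tilde S_n$ in every exchangeable market.*

**Remarks:** On the right of (9) the days are in their given order, and only the tickets are random. So (9) makes no statistical assumption about the sequence that we face. Since (6) and (9) hold deck by deck, the utility may also depend on the empirical distribution, for example through the final level of a buy-and-hold index.

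**Proof:** If $N\hat S_n\ge\epsilon u$, the right side of (9) is 1. Assume therefore that $N\hat S_n<\epsilon u$, and let

$$\Lambda=\sum_kE(Y_k/u-\epsilon)_+.$$

By (4), $\Lambda<\epsilon$. Markov's inequality and Lemma 1, with $f(s)=(s/u-\epsilon)_+$, give

$$P(S_n^\pi\ge u)\le\frac\Lambda{1-\epsilon}. \tag{10}$$

Say that ticket $(k,r)$ *wins* if $\alpha_rY(w_{k,r})\ge u$. For $w\in A_k$, the number $y=Y(w)/u$ satisfies

$$y\le M_kEY_k/u<\epsilon M_k\le(1-2\epsilon)M_k.$$

If $y\ge\epsilon$, the number of $r\le M_k$ with $\alpha_ry\ge1$ is therefore

$$\min\Big(M_k,\ 1+\Big\lfloor\frac{y-\epsilon}{1-2\epsilon}\Big\rfloor\Big)\ge\frac{y-\epsilon}{1-2\epsilon}.$$

Average over $w\in A_k$ and sum over $k$. The winning probabilities of all the tickets add up to at least $z=\Lambda/(1-2\epsilon)$. The tickets are independent, so

$$P(\text{some ticket wins})\ge1-e^{-z}\ge\frac z{1+z}=\frac\Lambda{1-2\epsilon+\Lambda}\ge\frac\Lambda{1-\epsilon}.$$

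One winning ticket ensures $D_n\tilde S_n\ge u$. Together with (10), this proves (9). Averaging over an exchangeable market proves the last assertion. □

To evaluate the factor, fix $m$. By Stirling's formula, $H(M_k)=nh(k/n)+O(\ln n)$ uniformly in $k$, where $h(\mathbf b)=-\sum_jb_j\ln b_j$. The average of $h$ over $B$ is $H(m)-1$. Thus $G_n\sim(H(m)-1)nN$, and the choice $\epsilon=\min(\frac13,n^{-1/2})$ gives

$$D_n\le\big(1+O(n^{-1/2})\big)G_n,\qquad G_n\sim(H(m)-1)\frac{n^m}{(m-1)!}. \tag{11}$$

The factors $N$ and $G_n$ are necessary, even for an investor who is told the market law.

**Theorem 3** *For every $n$, $m$ and $0<\delta<1$ there is an i.i.d. market with the following property. If a strategy $T_n$ satisfies $S_n\preceq_2CT_n$ for all strategies $S_n$, then $C\ge(1-\delta)N$. If it satisfies $S_n\preceq_1CT_n$ for all strategies $S_n$, then $C\ge(1-\delta)G_n$.*

**Proof:** Since $G_n\ge N$, we may assume $C\le G_n$. Put $\eta=\delta/2$ and $R=2G_nm^n/\eta$. Each day one of $m$ horses wins, uniformly at random. When horse $j$ wins, the market vector is $R^{(n+1)^{j-1}}\mathbf e_j$, where $\mathbf e_j$ is the $j$th basis vector.

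If the word $w$ of winners has type $k$, the product of the odds is $O_k=R^{\sum_jk_j(n+1)^{j-1}}$. These numbers differ from one another by factors of at least $R$. Given its seed, a strategy earns $O_kq(w)$, where $q(w)=\prod_ib_{iw_i}$ is a probability mass function on words. Every mass function arises in this way. Let $q$ be the possibly random one belonging to $T_n$.

Fix $k$ and $r\le M_k$, and set $u=(1-\eta)O_k/r$. Let $J$ be the number of words with odds product greater than $O_k$. The competitor spreads $1-\eta$ evenly over $r$ words of $A_k$, and $\eta$ evenly over all words. Since $\eta m^{-n}R\ge1$, she reaches $u$ on at least $J+r$ words. On the words with odds product less than $O_k$, the values of $CT_n$ add up to at most

$$CO_k/R\le\eta O_k/(2m^n)<u. \tag{12}$$

For second order dominance take $r=M_k$. Summing the wealths, truncated at $u$, over all words gives

$$Ju+(1-\eta)O_k\le Ju+CO_kEq(A_k)+\eta O_k.$$

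Hence

$$C\,Eq(A_k)\ge1-\delta. \tag{13}$$

Summing over $k$ gives $C\ge(1-\delta)N$.

For first order dominance, (12) shows that $CT_n$ never reaches $u$ on a word with smaller odds product. Therefore

$$E\,\#\Big\{w\in A_k:\frac{Cq(w)}{1-\eta}\ge\frac1r\Big\}\ge r,\qquad r=1,\dots,M_k.$$

Integrating over the threshold gives

$$\frac{C\,Eq(A_k)}{1-\eta}\ge1+\sum_{r<M_k}r\Big(\frac1r-\frac1{r+1}\Big)=H(M_k).$$

Summing over $k$ completes the proof. □

Theorems 1–3 and (11) establish the first row of the table, and show that $D_n\sim G_n$. The lower bound also singles out Cover's weighting.

**Proposition 3** (*Uniqueness of the uniform weighting*)**:** Let $\mu$ be a probability measure on $B$. If $S_n\preceq_2N\int S_n(\mathbf b)\,\mu(d\mathbf b)$ for every $n$, every i.i.d. market, and every strategy, then $\mu$ is uniform.

**Proof:** Here $q(A_k)=M_k\int\prod_jb_j^{k_j}\,d\mu$ does not depend on the odds. Letting $\delta\to0$ in (13) gives $q(A_k)\ge1/N$ for all $k$, and hence equality. Thus $\mu$ has the moments of the uniform distribution. □

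## 6 Bounded Markets.

The market in Theorem 3 has enormous odds. We now take $\mathbf X_1,\dots,\mathbf X_n$ i.i.d. in $[a,c]^m$, with $0<a<c$, and write $\tau=\ln(c/a)$.

We use the Berry–Esseen inequality with constant 1; see Shevtsova (2010). It says that for a sum $L=\sum_iL_i$ of independent variables, with variance $\sigma^2>0$, the distribution function differs from the normal one with the same mean and variance by at most $\sigma^{-3}\sum_iE|L_i-EL_i|^3$.

**Lemma 2** *Let $L$ be a sum of $n$ independent variables, each confined to an interval of length $\tau$, and let $\sigma^2$ be its variance. Every interval of length 1 has probability at most $(1+2\tau)/\sigma$. If $|z-EL|\le\sigma+\tau$, then*

$$P(|L-z|\le16\tau)\ge\frac1{2\sqrt n}.$$

**Proof:** The probability of any interval is within $2\tau/\sigma$ of its normal approximation. This gives the first claim.

If $\sigma\le5\tau$, Chebyshev's inequality gives $|L-z|\le3\sigma+\tau\le16\tau$ with probability at least $3/4$. Otherwise $[z-16\tau,z+16\tau]$ contains a subinterval of $[EL-\sigma,EL+\sigma]$ of length $10\tau$. The normal density there is at least $0.24/\sigma$, so the probability is at least $0.4\tau/\sigma$. Finally, $\sigma\le\tau\sqrt n/2$. □

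A *coin strategy* holds stock $j$ with probability $\theta$ and stock $j'$ otherwise, independently each day. Consider all pairs $(j,j')$ and all $\theta=i^2/(8n)$ with integer $0\le i\le2\sqrt n$. There are at most $3m^2\sqrt n$ such strategies. Let $S_n^\dagger$ be the largest of their wealths.

**Theorem 4** *In every i.i.d. market in $[a,c]^m$, every strategy satisfies*

$$S_n\preceq_2\kappa S_n^*,\qquad S_n\preceq_1\kappa\max(S_n^*,S_n^\dagger),\qquad\text{where }\kappa=2(c/a)^{32}\sqrt n. \tag{14}$$

**Remarks:** The factor $\kappa$ does not depend on $m$. In these markets, therefore, any algorithm that guarantees $S_n^*/C$ serves all risk-averse investors with factor $\kappa C$. The proof uses exponential tilting in the manner of Bahadur and Ranga Rao (1960). For the passage from large deviations to stochastic dominance of uncontrolled sums, see Aubrun and Nechita (2009).

**Proof:** Fix $u>0$. We verify the two inequalities in (2) at this $u$. Put

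$$l=\ln(u/\kappa),\qquad\rho=(l+16\tau)/n,$$

so that $e^l<e^{n\rho}<u$.

For real $\gamma$, let $B_\gamma$ be the set of portfolios maximizing $E[(\mathbf b^t\mathbf X)^\gamma-1]/\gamma$, read as $E\ln\mathbf b^t\mathbf X$ when $\gamma=0$. Let $\psi_{\mathbf b}(\gamma)=\ln E(\mathbf b^t\mathbf X)^\gamma$. This function is convex and vanishes at 0, and its derivative is jointly continuous in $(\gamma,\mathbf b)$. Define

$$\Gamma_-=\{\gamma:\psi'_{\mathbf b}(\gamma)\le\rho\text{ for some }\mathbf b\in B_\gamma\},$$

and define $\Gamma_+$ with the inequality reversed. These sets cover $\mathbf R$, and they are closed because $B$ is compact. There are three cases.

(i) *$\Gamma_-$ misses $(-\infty,1]$.* Choose $\mathbf b_\gamma\in B_\gamma$, and let $\mathbf b$ be a limit point as $\gamma\to-\infty$. Monotonicity and continuity of the derivatives give $\psi'_{\mathbf b}\ge\rho$ everywhere. The limit of $\psi'_{\mathbf b}$ at $-\infty$ is the essential infimum of $\ln\mathbf b^t\mathbf X$. Thus $\kappa S_n^*\ge\kappa e^{n\rho}\ge u$ almost surely, and both inequalities hold.

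(ii) *Both sets meet $(-\infty,1]$.* By connectedness they share a point $\gamma\le1$. The set $B_\gamma$ is then convex, so some $\mathbf b\in B_\gamma$ has $\psi'_{\mathbf b}(\gamma)=\rho$. Let $L=\ln S_n(\mathbf b)$, and define the tilted law $dP_\gamma=e^{\gamma L}dP/Ee^{\gamma L}$. Under $P_\gamma$ the days remain independent and $E_\gamma L=n\rho$. Lemma 2 gives

$$P_\gamma(l\le L\le l+32\tau)\ge\frac1{2\sqrt n},\qquad\text{and }ue^{-L}\ge2\sqrt n\text{ on this event.} \tag{15}$$

Optimality of $\mathbf b$ gives $E[(\mathbf b^t\mathbf X)^{\gamma-1}X_j]\le E(\mathbf b^t\mathbf X)^\gamma$ for all $j$. Put $Z=e^{(\gamma-1)(L-l)}$. Conditioning on one day at a time gives the first inequality in

$$E[ZS_n]\le E[Ze^L]\le uE[Z1_{L\ge l}].$$

The second holds because the ratio of its right side to its left is $E_\gamma[ue^{-L}1_{L\ge l}]$, which is at least 1 by (15).

Now $Z\le1$ when $L\ge l$, and $Z\ge1$ otherwise. Hence

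$$\min(S_n,u)\le ZS_n+u(1-Z)1_{L\ge l}.$$

Taking expectations, we obtain

$$uP(S_n\ge u)\le E\min(S_n,u)\le uP(L\ge l)\le uP(\kappa S_n^*\ge u),$$

which gives both inequalities.

(iii) *$\Gamma_+$ misses $(-\infty,1]$.* For the second order inequality take $\mathbf b\in B_1$ and $L=\ln S_n(\mathbf b)$. Then $E_1L<n\rho$, so Lemma 2 gives $P_1(L\le l+32\tau)\ge1/(2\sqrt n)$. On this event $\min(\kappa e^L,u)\ge2\sqrt n\,e^L$. Therefore

$$E\min(\kappa S_n^*,u)\ge Ee^L\ge ES_n\ge E\min(S_n,u).$$

For the first order inequality, suppose first that $\Gamma_+$ is empty. For $\gamma>0$, $\mathbf b\in B_\gamma$, and every $j$,

$$\ln EX_j^\gamma\le\psi_{\mathbf b}(\gamma)\le\gamma\psi'_{\mathbf b}(\gamma)<\gamma\rho.$$

Letting $\gamma\to\infty$ gives $X_j\le e^\rho$ almost surely, so $P(S_n\ge u)=0$.

Otherwise the two sets share a point $\gamma>1$. By strict convexity of $s^\gamma$, the return of each portfolio in $B_\gamma$ almost surely equals that of a single stock. So there are $\mathbf e_j,\mathbf e_{j'}\in B_\gamma$ and $0\le\theta^*\le\frac12$ with

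$$\rho=\theta^*\mu+(1-\theta^*)\mu',\qquad\mu=\psi'_{\mathbf e_j}(\gamma),\quad\mu'=\psi'_{\mathbf e_{j'}}(\gamma).$$

Round $\theta^*$ down to $\theta=i^2/(8n)$. Then

$$n(\theta^*-\theta)\le(2i+1)/8\le\sqrt{n\theta(1-\theta)}+1.$$

Let $L$ now be the log wealth of this coin strategy, and tilt the joint law of coins and market by $e^{\gamma L}$. The coins keep their bias, because $EX_j^\gamma=EX_{j'}^\gamma$. The tilted mean of $L$ is $n(\theta\mu+(1-\theta)\mu')$, and its tilted variance $\sigma^2$ is at least $n\theta(1-\theta)(\mu-\mu')^2$. Since $|\mu-\mu'|\le\tau$, we have $|n\rho-E_\gamma L|\le\sigma+\tau$. Thus (15) holds again.

Both stocks maximize the one-day moment of order $\gamma$, so

$$u^\gamma P(S_n\ge u)\le ES_n^\gamma\le Ee^{\gamma L}\le Ee^{\gamma L}\,E_\gamma[(ue^{-L})^\gamma1_{L\ge l}]=u^\gamma P(L\ge l).$$

Finally, $L\ge l$ implies $\kappa S_n^\dagger\ge u$. □

The extra factor $\sqrt n$ cannot be avoided.

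**Theorem 5** *Fix $m\ge2$ and $0<a<c$. For the class of i.i.d. markets in $[a,c]^m$, the costs of orders 1 and 2 are both $\Theta(n^{m/2})$.*

**Proof:** Cover and Ordentlich (1996) showed that the Dirichlet$(\frac12,\dots,\frac12)$ mixture of constant portfolios earns at least $S_n^*/(2(n+1)^{(m-1)/2})$ on every sequence. Pool it with the coin strategies. By Theorem 4, both costs are at most

$$\kappa\big(2(n+1)^{(m-1)/2}+3m^2\sqrt n\big)=O(n^{m/2}).$$

For the lower bound it suffices to treat order 2. Let outcome $j$ be the vector with $c$ in position $j$ and $a$ elsewhere, and put $\xi=ma+c-a$. A portfolio returns $\xi p_j$ on outcome $j$, where $p_j=(a+(c-a)b_j)/\xi$. This maps $B$ onto

$$\mathcal P=\{\mathbf p\in B:p_j\ge a/\xi\text{ for all }j\}.$$

Measure wealth in units of $\xi^n$. The wealths of deterministic strategies are then exactly the mass functions $q(w)$ on outcome words whose successive conditional distributions lie in $\mathcal P$.

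Fix a closed ball $\mathcal Q$ of positive radius in the relative interior of $\mathcal P$, not containing the uniform vector. Choose $0<\eta\le1$ so that $e^{-\eta\tau}p_j\ge a/\xi$ throughout $\mathcal Q$. Let the outcomes be i.i.d. with law $\mathbf p\in\mathcal Q$, and put $L=\sum_i\ln p_{w_i}$. The variance of $L$ is at least a constant times $n$, uniformly on $\mathcal Q$. Summing the first bound of Lemma 2 over unit intervals gives

$$Ee^{-\eta|L-l|}\le\frac1{\delta\sqrt n},$$

with $\delta>0$ independent of $n$, $l$ and $\mathbf p$.

Consider the mass function

$$q_l(w)=e^{L-\eta|L-l|}\big/Ee^{-\eta|L-l|}.$$

Changing one letter changes $e^{-\eta|L-l|}$ by a factor of at most $e^{\eta\tau}$. So the successive conditional probabilities of $q_l$ are at least $e^{-\eta\tau}p_j$, and $q_l$ is the wealth of a strategy. On $\{L\ge l\}$ it is at least $\delta\sqrt n\,e^l$.

Suppose that a strategy with wealth $q$ satisfies (3) in order 2. By Jensen's inequality we may average out its seed. Comparing it with $q_l$ at $u=\delta\sqrt n\,e^l$ gives

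$$E\min(Cq/u,1)\ge P(\delta\sqrt n\,e^L\ge u)\qquad\text{for all }u>0.$$

The left side is $P(Cq/V\ge u)$, where $V$ is an independent uniform variable on $(0,1)$. Thus $\delta\sqrt n\,e^L\preceq_1Cq/V$. Taking expected logarithms,

$$\ln C\ge\ln(\delta\sqrt n)-1+E[L-\ln q(w)]. \tag{16}$$

It remains to apply the usual redundancy bound, as in Rissanen (1984). Draw $\mathbf p$ uniformly from $\mathcal Q$. The average of the last term in (16) is at least the mutual information between $\mathbf p$ and $w$. The frequencies estimate each $p_j$ with mean square error at most $1/(4n)$. So the conditional differential entropy of $(p_1,\dots,p_{m-1})$ given $w$ is at most $\frac{m-1}2\ln\frac{2\pi e}{4n}$, and the mutual information is at least $\frac{m-1}2\ln n-O(1)$. Hence $\ln C\ge\frac m2\ln n-O(1)$. □

## 7 Examples.

Take two assets: cash, and a stock that doubles or halves each day.

Suppose first that $n=2$ and that the investor knows there will be one day of each kind. She holds equal proportions on the first day, and the better asset on the second. She ends with $3/2$ in either order, whereas $S_2^*=9/8$. Knowledge of the empirical distribution is thus worth more than Cover's target.

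Next let the stock double with probability $1/2$, independently each day, and take $U(s)=-s^{-2}$. The log-optimal portfolio $(\frac12,\frac12)$ has expected utility $-(10/9)^n$. It needs initial capital $(10/9)^{n/2}$ merely to match one unit of cash. For $n=1000$ this exceeds $10^{22}$. By Theorem 1, Cover's portfolio with capital 1001 matches every strategy, for this and every other increasing concave utility.

Finally, let the stock double with probability $1/5$, and put $k=\lfloor n/40\rfloor$. Holding the stock for $k$ days and cash afterwards yields $2^k$ with probability $5^{-k}\ge e^{-0.041n}$. But $S_n^*>1$ only if more than a third of the days are doublings. By Chernoff's bound this has probability at most $e^{-0.048n}$. So $S_n\preceq_1CS_n^*$ fails for every $C<2^k$. No mixture of constant rebalanced portfolios can replace (7), and $S_n^\dagger$ cannot be dropped from (14).

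## 8 Markets with Memory and Trading Costs.

The main theorem extends to markets that are exchangeable only within groups of days.

**Lemma 3** *Let the days be divided into $g$ known groups. There is a strategy $T_n$ such that*

$$S_n\preceq_13(n+1)^{gm}(2+n\ln m)\,T_n$$

*for every strategy and every market whose law is invariant under permutations within groups.*

**Proof:** Let a type record the counts in each group separately, and let $\pi$ be uniform among the permutations preserving the groups. In the proof of Lemma 1, use one pile for each pair consisting of a group and a stock. A schedule of type $k$ again has probability at most $1/M_k$, where $M_k$ is the size of its type class. So (5) holds.

Let $N\le(n+1)^{gm}$ be the number of types, and define $\hat S_n$ by (4). The proof of Theorem 2 now applies without change. With $\epsilon=\frac13$ we have $\alpha_r=3/r$, so the factor is $3N+3\sum_kH(M_k)$. Finally, $M_k\le m^n$. □

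Now let there be a proportional trading cost $0\le\lambda<1$. After a free initial allocation, holdings $\mathbf h\in\mathbf R_+^m$ may be exchanged for $\mathbf h'\in\mathbf R_+^m$ whenever

$$\|\mathbf h'\|_1+\lambda\|\mathbf h'-\mathbf h\|_1\le\|\mathbf h\|_1.$$

Wealth is $\|\mathbf h\|_1$. Pooling remains valid by the triangle inequality. Any desired proportions can be reached while keeping the fraction $\beta=(1-\lambda)/(1+\lambda)$ of wealth.

A market is *hidden Markov with $s$ states* if there are unobserved $Z_0,Z_1,\dots\in\{1,\dots,s\}$ such that the law of $(\mathbf X_i,Z_i)$, given the past, is a fixed function of $Z_{i-1}$.

**Theorem 6** *Fix $\lambda$ and a finite set $\mathcal X\subset[a,c]^m$, $a>0$. There are randomized strategies $T_n$ and, for each $s$, factors $C_n(s)=e^{o(n)}$ such that*

$$S_n\preceq_1C_n(s)\,T_n$$

*for every strategy and every hidden Markov market with $s$ states and values in $\mathcal X$. Both sides pay the trading cost.*

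**Proof:** Fix a block length $d\le n$ and put $\nu=\lfloor n/d\rfloor$. The payoffs of deterministic $d$-day strategies with unit capital form a bounded convex set of functions on the finite set $\mathcal X^d$. It contains a strictly positive function $f_0$, given by buying and holding. Choose a finite net of payoffs with uniform accuracy $\min f_0$, and average each of its members with $f_0$. This gives payoffs $f_1,\dots,f_K$ such that every payoff is at most $2f_j$ for some $j$.

Regard the $f_j$ as $K$ stocks, traded without cost once per block. Over the first $\nu d$ days, any original strategy earns at most $2^\nu$ times the wealth of some block strategy. Conversely, any block strategy can be carried out in the original market while keeping the fraction $\beta^\nu$ of its wealth. If we do not trade on the remaining days, they cost at most a further factor $(c/a)^d$.

We use the block conditioning found in Merhav and Cohen (2018). Given the boundary states $z=(Z_0,Z_d,\dots,Z_{\nu d})$, the blocks are independent, and blocks with the same two end states have the same law. Lemma 3, with at most $s^2$ groups, supplies a block strategy $T^z$ that dominates every block strategy under this conditional law, up to the stated factor.

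We do not observe $z$, so we divide the capital equally among all $s^{\nu+1}$ strategies $T^z$. At the cost of this further factor, the pooled strategy dominates given every $z$, and hence unconditionally. Finally, pool over $s$ and $d$ with weights $2^{-s-d}$, using any strategy when $d>n$. We may take

$$C_n(s)=\min_{d\le n}\ 2^{s+d}(c/a)^d\,s\,(2s/\beta)^{n/d}\cdot3(n+1)^{s^2K}(2+n\ln K),$$

where $K$ depends on $d$ but not on $n$. Thus $\limsup\frac1n\ln C_n(s)\le\frac1d\ln(2s/\beta)$ for every $d$. □

Algoet (1992) attained the optimal growth rate in all stationary ergodic markets with a single strategy. Universality over utilities does not extend that far.

**Proposition 4** (*Ergodicity is not enough*)**:** Let $\mathcal X=\{(1,\frac12),(\frac12,1)\}$ and $\lambda=0$. For any strategies $T_1,T_2,\dots$ there are a stationary ergodic market on $\mathcal X$ and strategies $S_n$ such that, for all large $n$, $S_n\preceq_2CT_n$ implies $C\ge1.2^n$.

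**Proof:** The average of $T_\ell$ over its seed and over $\mathcal X^\ell$ is $(3/4)^\ell$. Choose a word $v_\ell\in\mathcal X^\ell$ on which its mean is no larger than this.

Concatenate independently chosen words $v_\ell$, $\ell\ge\ell_0$, with probabilities $\phi_\ell\propto\ell^{-6}$ and mean length $\bar\ell$. Take the stationary version. It is ergodic, being a function of an irreducible positive recurrent Markov chain. For $n\ge\ell_0$ the first $n$ days spell $v_n$ with probability at least $\phi_n/\bar\ell$. Hence

$$E[1/T_n]\ge(4/3)^n\phi_n/\bar\ell.$$

For each $v\in\mathcal X^n$, the competitor puts capital proportional to $\sqrt{P(v)}$ on the schedule that always holds the better stock along $v$. Then $E[1/S_n]\le\big(\sum_v\sqrt{P(v)}\big)^2$.

The first $n$ days are determined by an initial word, a position in it, and at most $n/\ell_0+1$ further words. Put $\Phi=\sum_\ell\sqrt{\phi_\ell}$, so that $1\le\Phi\le4\sqrt{\ell_0}$. Subadditivity of the square root gives

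$$\sum_v\sqrt{P(v)}\le\Big(\sum_\ell\ell\sqrt{\phi_\ell}\Big)(n+2)\,\Phi^{n/\ell_0+1}.$$

Fix $\ell_0$ large enough that $E[1/S_n]\le1.1^n$ for all large $n$. The utility $-1/s$ requires $C\ge E[1/T_n]/E[1/S_n]$, which eventually exceeds $1.2^n$. □

## 9 Concluding Remarks.

The argument for Cover's portfolio need not depend on accepting $S_n^*$ as the goal, or on a preference for logarithmic utility. In an exchangeable market, a subsidy at the daily rate $(m-1)\ln(n+1)/n$ makes it acceptable to every risk-averse investor. With a subsidy at rate about $m(\ln n)/n$, the strategy (7) is acceptable to everyone who prefers more to less. The log-optimal portfolio can require a subsidy at a rate that never vanishes, even though it knows the market law.

These results have limits. The factors are large when $m$ is large, and the utilities concern final wealth only. Cover's portfolio needs neither randomization nor a horizon, but (7) uses both. Pooling over horizons with weights $1/(n(n+1))$ removes the need to know $n$, at the corresponding extra cost. Finally, (7) holds exponentially many tickets. We do not know whether its guarantee can be obtained efficiently in all exchangeable markets.
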